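# Dominant-Strategy Uniform Pricing for a Large Population of Dynamic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much social welfare must be given up if all agents pay the same price and truthful bidding is to be an exactly dominant strategy. We consider $N$ agents over $K$ periods, with peak constraints proportional to $N$ and a convex procurement cost of bounded slope. Consumption is nonnegative and bounded, valuations are bounded above, and an agent may be allocated nothing. The private dynamics and valuations may be nonlinear and nonconvex. A randomized uniform-price mechanism is constructed that is truthful and feasible for every outcome of its randomization and loses $O(\sqrt{KN\log N})$ welfare in expectation. We then prove two worst-case lower bounds for individually rational uniform-price mechanisms with nonnegative prices. Those that are truthful for every outcome of their randomization lose $\Omega(\sqrt N)$, and deterministic truthful ones lose $\Omega(N)$. Both bounds already hold for one period and four concave valuations. For a fixed horizon, the proposed mechanism is therefore optimal up to a factor of order $\sqrt{\log N}$, and its randomization cannot be removed.

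## I. Introduction

A coordinator who allocates a scarce resource among self-interested agents would like them to reveal their preferences. The Vickrey-Clarke-Groves (VCG) mechanism achieves this with no loss of welfare, but it charges different unit prices to different agents. Electricity markets, among others, require one price per period for everybody. Under such a price an agent may gain by withholding demand, and the resulting inefficiency is well documented [2].

One line of work accepts a small incentive error, which vanishes as the market grows [3], [4] or as noise is added to the prices [5]. Li, Zhang, Lian and Kalsi [1] take this route for dynamic agents with a peak resource constraint. They regard exact dominant strategies as out of reach under a uniform price and settle for $\epsilon$-dominance. Their guarantee assumes that a single bid has little effect on the clearing price. They verify this for linear quadratic agents and leave general dynamics, including thermostatic loads, vehicles and household appliances, for future work.

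Another line of work keeps the incentives exact. Barberà and Jackson [6] show that strategy-proof exchange stays inefficient in large economies, under side conditions that include anonymity and non-bossiness. Random halving restores asymptotic efficiency [7], [8], [9], but the two halves trade at different prices. The multi-good analysis in [9] also needs gross substitutes and has constants exponential in the number of goods. A single price can be learned from a discarded sample $S$, as in [10], but the usual error estimate $|S|+N/\sqrt{|S|}$ is of order at least $N^{2/3}$. Consensus estimates and cross-checking [11], [12] make prices computed from slightly different data agree.

The closest work is that of Chen and Peng [13], who apply these last tools to a uniform-price exchange with an automated market maker. They prove that the optimal loss of trading volume is of square-root order. Their market has one asset, each trader is described by a unit value and a quantity, and their incentive notion allows gains from overstating the quantity. For full dominance in that two-sided model, Peng [14] bounds the attainable fraction of the volume.

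In this paper we seek exact dominant strategies, one price vector and nearly optimal welfare for general dynamic agents. There are two difficulties. First, a served agent should be unable to move the price, although the price must respond to the population. Second, demand can be discontinuous. If many agents are indifferent between two schedules at the clearing price, every other price may leave an imbalance of order $N$ (see [15] on the role of ties). The price then has to be read exactly from the bids, and no grid fixed in advance will do.

The contribution is to determine the cost of these requirements, under the assumptions listed in the abstract and made precise in Section II.

- Theorem 1 gives a randomized uniform-price mechanism with expected loss $O(\sqrt{KN\log N})$ that is truthful for every random seed. It needs no prior, convexity, smoothness, genericity or bound on price impact.
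- Theorem 2 shows that every deterministic truthful uniform-price mechanism that is individually rational and has nonnegative prices loses $\Omega(N)$ on some profile. Rationing and exclusion are allowed, and neither anonymity nor non-bossiness is assumed.
- Theorem 3 shows that a randomized mechanism with these properties for every seed loses $\Omega(\sqrt N)$ in expectation on some profile.

The main new tool is a sampling result for sums of arbitrary convex functions (Proposition 3). For fixed $K$, a sample of about $\sqrt N$ agents is too small to estimate the clearing price accurately enough. We show that it still generates a polynomially long list that contains a nearly clearing price. The whole population then chooses from the list by a stable rule.

Section II formulates the problem. Section III presents the mechanism and its guarantee. Section IV studies a single-period market, which yields the lower bounds.

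## II. Problem Formulation

### A. Individual Utility Maximization

There are $N\ge2$ agents and $K$ periods. As in [1], agent $i$ has a private type $\theta^i$, known to it at the outset, which specifies a constrained system

$$x_{k+1}=f(x_k,a_k;\theta^i),\qquad a_k\in\Omega_k(\theta^i)\subseteq[0,1],\qquad x_k\in X_k(\theta^i),$$

together with an initial state and stage valuations. Let $A_i\subseteq[0,1]^K$ be the set of feasible schedules $a=(a_1,\dots,a_K)$. Let $v_i(a)$ be the total valuation of a schedule, measured relative to consuming nothing, with $v_i=-\infty$ outside $A_i$. We make one assumption on the agents.

**(A1)** The set $A_i$ is compact and contains $0$. The function $v_i$ is real-valued and upper semicontinuous on $A_i$, with $v_i(0)=0$ and $v_i\le1$.

At a price vector $p$, the utility of a schedule is $v_i(a)-p\cdot a$. For $p\in\mathbb R^K$ define the indirect utility and the price response

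$$u_i(p)=\max_{a\in A_i}\{v_i(a)-p\cdot a\},\qquad \mu_i(p)=\arg\max_{a\in A_i}\{v_i(a)-p\cdot a\}.$$

The function $u_i$ is convex and nonnegative. By the formula for the subdifferential of a maximum [16, Ch. D],

$$\partial u_i(p)=-\operatorname{conv}\mu_i(p)\subseteq[-1,0]^K. \tag{1}$$

**Remark 1.** After scaling, (A1) covers on/off thermostatic loads with comfort penalties, vehicles with a minimum charging rate, appliances that cannot be interrupted, and linear quadratic agents with bounded nonnegative inputs. Its substantive requirement is that an agent can be left out of the market.

### B. The Mechanism Design Problem

The coordinator faces a peak constraint $D_k$ and a procurement cost $\sigma_k$ in period $k$. These data are public and satisfy the following for some $\gamma\in(0,1]$.

**(A2)** We have $\gamma N\le D_k\le N$. Each $\sigma_k:[0,D_k]\to\mathbb R$ is convex and nondecreasing, with $\sigma_k(0)=0$ and Lipschitz constant $c_k$, where $\sum_kc_k\le1$.

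An allocation $(a^1,\dots,a^N)$ is feasible if $a^i\in A_i$ and $\sum_ia^i_k\le D_k$ for all $i$ and $k$. Its social welfare is

$$W=\sum_iv_i(a^i)-\sum_k\sigma_k\Big(\sum_ia^i_k\Big).$$

Let $W^*(\theta)\in[0,N]$ be the maximum welfare at the type profile $\theta$.

**Definition 1 (Uniform-price mechanism).** A uniform-price mechanism maps the reported types and a random seed to a price vector $p\in\mathbb R_+^K$ and an allocation that is feasible for the reports. Agent $i$ pays $p\cdot a^i$. The seed is independent of the reports. The mechanism is deterministic if it ignores the seed.

**Definition 2 (Incentives).** A mechanism is $\epsilon$-*truthful* if, for every seed and all reports of the others, no agent can gain more than $\epsilon$ by misreporting. It is *truthful* if this holds with $\epsilon=0$. It is *individually rational* if a truthful agent always has nonnegative utility.

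Thus truthfulness is required even of an agent who knows the seed, a property often called universal truthfulness. The *loss* at $\theta$ is $\Delta(\theta)=W^*(\theta)-W\ge0$, where $W$ is the welfare under truthful reports. Our problem is to make $\sup_\theta\mathbb E\,\Delta(\theta)$ as small as possible over truthful, individually rational uniform-price mechanisms.

## III. The Uniform-price Mechanism

We first define the mechanism and then establish its incentive and welfare properties. Put

$$\tau=\sqrt{KN\log_2N},\qquad r=15\tau,\qquad \rho=60\tau,\qquad \pi=r/N,\qquad w=N/\tau,\qquad C=N^{4K}.$$

If $240\tau>\gamma N$, the mechanism allocates nothing and sets $p=0$. Otherwise

$$K\le\tau,\qquad K\le N,\qquad \pi<1,\qquad \rho\le\gamma N/4,\qquad N\ge240^2,$$

and we assume this case in Propositions 1–3.

### A. The Proposed Mechanism

The coordinator aims to leave $\rho$ units of supply unused in each period. Define

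$$\psi(p)=\sum_k\max_{0\le Q_k\le D_k}\{p_kQ_k-\sigma_k(Q_k)\},\qquad u_0(p)=\psi(p)-\rho\sum_kp_k .$$

The set $\partial\psi(p)$ consists of the maximizing supply vectors $Q$. For $I\subseteq[N]=\{1,\dots,N\}$ let

$$G_I=u_0+\sum_{i\in I}u_i,\qquad \beta_I(p)=\min\{\|y\|_\infty: y\in\partial G_I(p)\}.$$

We call $\beta_I(p)$ the *imbalance*. It measures how far $p$ is from clearing the convexified market of the agents in $I$, with the reserve $\rho$ set aside. By (1), adding or removing one agent changes the imbalance by at most $1$, whatever that agent reports.

**Proposition 1.** Suppose that $\beta_I(p)\le\rho-K$. Then $p\ge0$, and there are schedules $a^i\in\mu_i(p)$ for $i\in I$ and a vector $Q\in\partial\psi(p)$ such that $\sum_{i\in I}a^i\le Q$. If the other agents receive nothing, this allocation is feasible and

$$W^*-W\le N-|I|+2\rho(1+2/\gamma).$$

*Proof.* By (1) there are $Q\in\partial\psi(p)$ and $z^i\in\operatorname{conv}\mu_i(p)$ with

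$$\Big\|Q-\rho\mathbf 1-\sum_{i\in I}z^i\Big\|_\infty\le\rho-K .$$

In particular $Q_k>0$, which forces $p_k\ge0$. By the Shapley–Folkman lemma [17], the $z^i$ can be chosen, with the same sum, so that all but at most $K$ of them lie in $\mu_i(p)$. Replace the exceptions by arbitrary points of $\mu_i(p)$. The resulting schedules $a^i$ have a total load $L$ with

$$0\le Q_k-L_k\le2\rho\quad\text{for all }k .$$

Feasibility follows from $Q_k\le D_k$.

Next we bound the price. If $p_k>c_k$, then $Q_k=D_k$, so $L_k\ge\gamma N/2$. Also $p\cdot a^i\le v_i(a^i)\le1$, so $p\cdot L\le N$. The prices with $p_k>c_k$ therefore sum to at most $2/\gamma$, and $\|p\|_1\le1+2/\gamma$.

Finally, $u_i(p)\le1$ for every $i$, and each $\sigma_k$ is nondecreasing. Weak duality gives

$$W^*\le\psi(p)+\sum_{i=1}^Nu_i(p)\le W+p\cdot(Q-L)+N-|I|,$$

which proves the bound. ∎

**Definition 3 (The mechanism $\Gamma$).** The seed has three independent parts:

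- a set $S$ that contains each agent independently with probability $\pi$;
- independent uniform points $z^1,\dots,z^C$ of the cube $B=[-\rho-N,\,N-\rho]^K$;
- independent exponential variables $\xi_1,\dots,\xi_C$ of mean $w$.

Let $U=[N]\setminus S$. Using the reported types, the coordinator proceeds as follows.

1. *Proposal.* The candidate $p^j$ is the minimizer of $G_S(p)-z^j\cdot p$ over $\mathbb R^K$ if it exists and is unique. Otherwise $p^j=0$.
2. *Selection.* For $I\subseteq U$, the score of index $j$ is $\beta_I(p^j)-\xi_j$. Let $j(I)$ be the first index of lowest score. The *margin* of $I$ is the second lowest score minus the lowest.
3. *Admission.* An agent $i\in U$ is admitted if the margin of $U\setminus\{i\}$ exceeds $2$ and
$$\beta_{U\setminus\{i\}}\big(p^{j(U\setminus\{i\})}\big)\le\rho-K-1 .$$
4. *Clearing.* If nobody is admitted, the price and the allocation are zero. Otherwise the price is $p=p^{j(U)}$, and schedules are chosen by a fixed rule from Proposition 1 with $I=U$. Admitted agents receive their schedules. All other agents, including those in $S$, receive nothing.

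**Remark 2.** Steps 2 and 3 adapt known devices: noisy selection and stability testing from differential privacy [18], and the cross-checking of [12], [13]. These devices require a list of candidates that contains a good price. Supplying such a list from a very small sample is the purpose of Step 1.

### B. Properties of the Proposed Mechanism

**Proposition 2.** The mechanism $\Gamma$ is a well-defined uniform-price mechanism. It is truthful and individually rational. For every seed, the payments cover the procurement cost.

*Proof.* Fix the seed. An agent in $S$ receives nothing and pays nothing, whatever it reports.

Let $i\in U$. The candidates and the admission of $i$ do not depend on its report. If $i$ is not admitted, its utility is zero for every report.

Suppose that $i$ is admitted. Adding $i$ to $U\setminus\{i\}$ changes each score by at most $1$, and the margin exceeds $2$. Hence $j(U)=j(U\setminus\{i\})$ and $\beta_U(p^{j(U)})\le\rho-K$ for every report of $i$. Proposition 1 therefore applies in Step 4, and $i$ cannot affect the price. A truthful report gives $i$ the utility $u_i(p)\ge0$, which is the most that any schedule gives at this price.

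Withholding the schedules of unadmitted agents only lowers the load, so the final load in period $k$ lies in $[0,Q_k]$. This proves feasibility. The concave function $x\mapsto p_kx-\sigma_k(x)$ vanishes at $0$ and is maximal at $Q_k$. It is therefore nonnegative on $[0,Q_k]$, so there is no deficit. ∎

The welfare analysis uses the Park–Pham theorem [19], in the following form due to Bell. A family $\mathcal C$ of sets *covers* a family $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal C$.

**Threshold theorem ([20, Theorem 3]).** Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $\ell$, where $\ell\ge2$. Let $\delta,\zeta\in(0,1)$, and suppose that every cover $\mathcal C$ of $\mathcal H$ satisfies $\sum_{J\in\mathcal C}\delta^{|J|}>1/2$. If each element is sampled independently with probability at least $48\,\delta\log_2(\ell/\zeta)$, then the sample contains a member of $\mathcal H$ with probability greater than $1-\zeta$.

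The next result plays the role that random sampling plays for hyperplane arrangements [21]. It assumes no bound on the combinatorial complexity of the demand. Let

$$\mathcal P=\{p:\beta_{[N]}(p)\le r\}$$

be the set of prices that nearly clear the whole market.

**Proposition 3.** With probability at least $1-1/N$ over $S$, the set $\partial G_S(\mathcal P)=\bigcup_{p\in\mathcal P}\partial G_S(p)$ contains a Borel set of volume at least $N^{-K}/3$.

*Proof.* *Step 1: smoothing.* Fix $\eta\in(0,1]$. Convolve each of $u_0,\dots,u_N$ with a smooth, even probability density supported in the ball of radius $\eta$. Add $\eta\|p\|_2^2$ to the smoothed $u_0$. Call the results $\tilde u_0,\dots,\tilde u_N$, and put $\tilde G_I=\tilde u_0+\sum_{i\in I}\tilde u_i$.

These functions are smooth and convex, and $\tilde u_0$ is strongly convex. Moreover $\tilde u_i\ge u_i$ for all $i\ge0$, and $\nabla\tilde u_i\in[-1,0]^K$ for $i\ge1$. The map $\nabla\tilde G_{[N]}$ is a diffeomorphism of $\mathbb R^K$. Let $\mathcal P_\eta$ be the preimage of $[-r,r]^K$ under this map.

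*Step 2: a polynomial with nonnegative coefficients.* For $t\in\mathbb R_+^N$, the gradient of $\tilde u_0+\sum_it_i\tilde u_i$ is injective. The volume of the image of $\mathcal P_\eta$ under this gradient is therefore

$$V(t)=\int_{\mathcal P_\eta}\det\Big(\nabla^2\tilde u_0+\sum_{i=1}^Nt_i\nabla^2\tilde u_i\Big)\,dp .$$

Write each Hessian as a sum of positive semidefinite matrices of rank at most one. The Cauchy–Binet formula then shows that $V$ is a polynomial of degree at most $K$ with nonnegative coefficients. These coefficients are multiples of the mixed Monge–Ampère measures of $\mathcal P_\eta$.

For $T\subseteq[N]$, let $(2r)^K\nu_T$ be the sum of the coefficients of the monomials whose set of variables is exactly $\{t_i:i\in T\}$. Since $V(\mathbf 1)=(2r)^K$, the numbers $\nu_T$ form a probability distribution on sets of size at most $K$. For every $S$,

$$\operatorname{vol}\nabla\tilde G_S(\mathcal P_\eta)=V(\mathbf 1_S)=(2r)^K\sum_{T\subseteq S}\nu_T . \tag{2}$$

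*Step 3: no small group carries much of this distribution.* Fix $J\subseteq[N]$. Take $t_i=1+2r/K$ for $i\in J$ and $t_i=1$ otherwise. On $\mathcal P_\eta$, the corresponding gradient is

$$\nabla\tilde G_{[N]}+\frac{2r}K\sum_{i\in J}\nabla\tilde u_i,$$

which lies in a cube of side $2r(1+|J|/K)$. Hence $V(t)\le(2r)^Ke^{|J|}$.

On the other hand, every monomial that involves all the variables of $J$ has value at least $(2r/K)^{|J|}$ at $t$. Comparing the two bounds gives

$$\sum_{T\supseteq J}\nu_T\le\delta^{|J|},\qquad\text{where }\delta=\frac{eK}{2r}<1. \tag{3}$$

*Step 4: sampling.* Let $\mathcal H=\{T:\nu_T\ge(N+1)^{-K}/3\}$. There are at most $(N+1)^K$ sets of size at most $K$, so $\mathcal H$ has $\nu$-probability at least $2/3$. By (3), every cover $\mathcal C$ of $\mathcal H$ satisfies $\sum_{J\in\mathcal C}\delta^{|J|}\ge2/3$.

Apply the threshold theorem with $\ell=2K$ and $\zeta=1/N$. The sampling probability is large enough, because

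$$48\,\delta\log_2(2KN)\le\frac{72e\,K\log_2N}{r}=\frac{72e}{15}\cdot\frac\tau N<\pi .$$

Thus, with probability at least $1-1/N$, the set $S$ contains a member of $\mathcal H$. In that case (2) gives

$$\operatorname{vol}\nabla\tilde G_S(\mathcal P_\eta)\ge\frac13\Big(\frac{2r}{N+1}\Big)^K\ge\frac{N^{-K}}3. \tag{4}$$

*Step 5: removing the smoothing.* Since $D_k\ge2\rho$, trying the supplies $0$ and $D_k$ in the definition of $\psi$ shows that

$$\tilde G_{[N]}(p)\ge u_0(p)\ge\rho\|p\|_1-\sum_k\sigma_k(D_k).$$

For $p\in\mathcal P_\eta$, convexity also gives $\tilde G_{[N]}(p)\le\tilde G_{[N]}(0)+r\|p\|_1$. As $r<\rho$, the sets $\mathcal P_\eta$ are bounded uniformly in $\eta$. So are their images under $\nabla\tilde G_S$.

There are finitely many families of subsets of $[N]$. We can therefore choose a sequence $\eta\to0$ along which the family of sets $S$ satisfying (4) is constant. This family has probability at least $1-1/N$.

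Fix $S$ in this family. Let $Y$ be the set of points that belong to infinitely many of the compact sets $\nabla\tilde G_S(\mathcal P_\eta)$ along the sequence. By (4) and uniform boundedness, $Y$ is a Borel set of volume at least $N^{-K}/3$.

Let $z\in Y$. Along a subsequence we have $z=\nabla\tilde G_S(p_\eta)$, with $p_\eta\to p$ and $\nabla\tilde G_{[N]}(p_\eta)\to y\in[-r,r]^K$. The smoothed functions converge locally uniformly, so the subgradient inequalities pass to the limit. Hence $z\in\partial G_S(p)$ and $y\in\partial G_{[N]}(p)$. The latter gives $p\in\mathcal P$, so $Y\subseteq\partial G_S(\mathcal P)$. ∎

We now have what is needed for the main result.

**Theorem 1.** Assume (A1) and (A2). The uniform-price mechanism $\Gamma$ is truthful and individually rational, and it never runs a deficit. For every type profile,

$$\mathbb E\,\Delta(\theta)\le\frac{400}{\gamma}\sqrt{KN\log_2N}.$$

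*Proof.* If $240\tau>\gamma N$, the incentive claims are trivial and the loss is at most $N<240\tau/\gamma$. Otherwise Proposition 2 gives everything except the bound on the loss. Consider four events.

*(a) The sample has $|S|\le2r$.* Since $\mathbb E|S|=r$, the Chernoff bound shows that this fails with probability at most $e^{-r/3}\le1/N$.

*(b) Some candidate lies in $\mathcal P$.* All subgradients of $G_S$ lie in $B$, which has volume $(2N)^K$. For almost every $z$, the function $G_S(p)-z\cdot p$ has at most one minimizer. Indeed, its minimizers are the subgradients at $z$ of the convex conjugate of $G_S$, which is differentiable almost everywhere on its domain.

So if $S$ satisfies the conclusion of Proposition 3, each candidate lies in $\mathcal P$, independently, with probability at least $(2N^2)^{-K}/3$. All $C=N^{4K}$ candidates miss with probability at most $e^{-N}$. In total, (b) fails with probability at most $2/N$.

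*(c) Every $\xi_j$ is at most $5\tau$.* We have $w\ln(CN)\le5\tau$, so by a union bound this fails with probability at most $1/N$.

*(d) The margin of $U$ exceeds $4$.* Condition on everything except $\xi_j$. There is a number $b$ such that $j$ has the strictly lowest score exactly when $\xi_j>b$. It wins with a margin above $4$ exactly when $\xi_j>b+4$. For every real $b$,

$$\mathbb P(\xi_j>b+4)\ge e^{-4/w}\,\mathbb P(\xi_j>b).$$

Ties have probability zero, so summing over $j$ shows that (d) fails with probability at most $1-e^{-4/w}\le4/w$.

Suppose that all four events hold. A candidate in $\mathcal P$ has $\beta_U\le r+|S|\le45\tau$. By (c), the selected price satisfies

$$\beta_U(p^{j(U)})\le50\tau\le\rho-K-2 .$$

By (d), removing any one agent from $U$ leaves the same winner, with a margin above $2$. Hence every agent in $U$ is admitted. Proposition 1 bounds the loss by $2r+2\rho(1+2/\gamma)\le390\tau/\gamma$.

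For any seed the welfare is nonnegative, by individual rationality and the absence of a deficit. The loss is therefore always at most $N$. The failure events add at most $N(4/N+4/w)\le8\tau$ to the expected loss. ∎

**Remark 3.** Every admitted agent receives its exact price response and has no price impact. For these agents the condition assumed in [1] holds with constant zero, by construction. Agents that are not served are indifferent among their reports. With probability $O(\tau/N)$ the mechanism may serve few agents or none, and the bound includes this event. The constants have not been optimized, and the candidate list has polynomial length only for fixed $K$.

## IV. The Single-period Case

In this section we show that randomization is necessary and that the rate $\sqrt N$ cannot be improved. One period suffices. The bounds carry over to every $K$ by considering agents that can consume only in the first period.

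### A. Problem Setup

Let $K=1$, $D=N/2$ and $\sigma=0$. Every agent has the feasible set $[0,1]$ and one of four concave valuations:

$$v^{\mathsf H}(a)=a,\qquad v^{\mathsf M}(a)=\min\{a,\tfrac12\},\qquad v^{\mathsf F}(a)=\tfrac a2,\qquad v^{\mathsf L}(a)=\tfrac a4 .$$

We call this the *four-type market*. It satisfies (A1) and (A2) with $\gamma=1/2$.

The idea is as follows. An agent of type $\mathsf F$ has utility $(\frac12-p)a$. If reporting $\mathsf F$ gives it less than another report would, then $\frac12-p$ must be larger in proportion. We start at a profile with a low price and change agents to type $\mathsf F$ one at a time. Efficiency eventually forces these agents to be rationed. The gap $\frac12-p$ must then grow geometrically, although it cannot exceed $\frac12$.

Fix an integer $s$ with $1\le s\le N/800$, and put

$$m=100s,\qquad h=\lfloor N/4\rfloor,\qquad n=N-2h-2s .$$

Then $h+n/2=D-s$. Define random profiles $\theta_0,\dots,\theta_{2m}$, independent of the seed, as follows.

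- The profile $\theta_0$ is a uniformly random arrangement of $h$ agents of type $\mathsf H$, $n$ of type $\mathsf M$ and $h+2s$ of type $\mathsf L$.
- For $1\le j\le m$, obtain $\theta_j$ from $\theta_{j-1}$ by changing a uniformly random agent $i_j$ of type $\mathsf M$ to type $\mathsf F$. Put $q_j=1/2$.
- For $m<j\le2m$, do the same with an agent of type $\mathsf H$. Put $q_j=1$.

At $\theta_j$ there are $j$ agents of type $\mathsf F$. Serving the $\mathsf H$ and $\mathsf M$ agents in full leaves the capacity $d_j=s+q_1+\dots+q_j$. Direct substitution gives

$$\frac{d_j+s/2}{j\,q_j}\le\kappa_j,\qquad\text{where }\kappa_j=\begin{cases}1+3s/j,&j\le m,\\0.76,&j>m.\end{cases} \tag{5}$$

Given a mechanism, let $a_j^-$ and $a_j^+$ be the quantities received by agent $i_j$ at $\theta_{j-1}$ and at $\theta_j$. With $x_+=\max\{x,0\}$, define the gap and the shortfall at $\theta_j$ by

$$g_j=\big(\tfrac12-p(\theta_j)\big)_+\le\tfrac12,\qquad Z_j=\sum_{i\text{ of type }\mathsf H}(1-a^i)+\sum_{i\text{ of type }\mathsf M}\big(\tfrac12-a^i\big)_+ .$$

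**Proposition 4.** Consider an $\epsilon$-truthful, individually rational uniform-price mechanism for the four-type market, and fix its seed.

1. We have $Z_j\le2\Delta(\theta_j)$ for $0\le j\le2m$. If $\Delta(\theta_0)<s/4$, then $g_0\ge1/4$.
2. For $1\le j\le 2m$,
$$g_j\,a_j^+\ge g_{j-1}\,a_j^--\epsilon. \tag{6}$$
3. For $1\le j\le 2m$,
$$\mathbb E\big[(1-a_j^-/q_j)_+\,\big|\,\theta_{j-1}\big]\le\frac{10Z_{j-1}}N,\qquad \mathbb E\big[a_j^+\,\big|\,\theta_j\big]\le\frac{d_j+Z_j}{j}. \tag{7}$$

*Proof.* 1. The $\mathsf H$ and $\mathsf M$ agents obtain the value $D-d_j-Z_j$ and consume at least that quantity. The remaining agents thus receive at most $d_j+Z_j$ units, and their marginal values are at most $1/2$. Compared with serving $\mathsf H$ and $\mathsf M$ in full and allocating $d_j$ optimally, the allocation loses $Z_j$ and regains at most $Z_j/2$. Hence $Z_j\le2\Delta(\theta_j)$.

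At $\theta_0$ the optimal welfare is $D-s+s/4$. If no $\mathsf L$ agent is served, the welfare is at most $D-s$. A loss below $s/4$ therefore requires that some $\mathsf L$ agent receives a positive quantity. Individual rationality then gives $p\le1/4$.

2. At $\theta_j$, agent $i_j$ has type $\mathsf F$ and could report its former type. Hence

$$\big(\tfrac12-p(\theta_j)\big)a_j^+\ge\big(\tfrac12-p(\theta_{j-1})\big)a_j^--\epsilon .$$

This implies (6) if $p(\theta_{j-1})<1/2$. Otherwise $g_{j-1}=0$ and (6) is trivial.

3. Given $\theta_{j-1}$, agent $i_j$ is uniform among the agents of the type being changed. Their number times $q_j$ is at least $\min\{(n-m)/2,\,h-m\}\ge N/10$. Their total shortfall is at most $Z_{j-1}$, which gives the first inequality.

The law of $(\theta_j,i_j)$ is invariant under permutations of the agents. So, given $\theta_j$, agent $i_j$ is uniform among the $j$ agents of type $\mathsf F$. These agents receive at most $d_j+Z_j$ in total, which gives the second inequality. ∎

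### B. Deterministic Mechanisms

**Theorem 2.** Let $N\ge800$ and $0\le\epsilon\le e^{-N/20}$. Every deterministic, $\epsilon$-truthful, individually rational uniform-price mechanism for the four-type market has loss at least $\frac14\lfloor N/800\rfloor$ at some profile.

*Proof.* Take $s=\lfloor N/800\rfloor$, and suppose that the loss is below $s/4$ at every profile. By Proposition 4, we always have $Z_j\le s/2$ and $g_0\ge1/4$. Then (5) and (7) give

$$\mathbb E[a_j^-\mid\theta_{j-1}]\ge0.99\,q_j,\qquad\mathbb E[a_j^+\mid\theta_j]\le\kappa_jq_j .$$

Let $\bar g_j=\mathbb Eg_j$. Since $g_j$ is a function of $\theta_j$, taking expectations in (6) yields

$$\kappa_j\bar g_j\ge0.99\,\bar g_{j-1}-2\epsilon .$$

Put $\Lambda_0=1$ and $\Lambda_j=\prod_{l\le j}(\kappa_l/0.99)$. The last inequality implies

$$\Lambda_j\bar g_j\ge\Lambda_{j-1}\bar g_{j-1}-3\epsilon\Lambda_{j-1}. \tag{8}$$

Now

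$$\prod_{j\le m}\kappa_j=\binom{103s}{3s}\le\Big(\frac{103e}3\Big)^{3s}\le e^{14s}.$$

Hence $\max_j\Lambda_j=\Lambda_m\le e^{16s}$ and $\Lambda_{2m}=\Lambda_m(0.76/0.99)^{100s}\le e^{-10s}$. Summing (8) over the $200s$ steps and using $\epsilon\le e^{-40s}$, we obtain

$$\tfrac12e^{-10s}\ge\Lambda_{2m}\bar g_{2m}\ge\tfrac14-600s\,e^{-24s}.$$

This is false for every $s\ge1$. ∎

**Remark 4.** The bound does not depend on the kink of $v^{\mathsf M}$ or on exact linearity. Let $\epsilon=e^{-N/20}$, and replace each valuation $v$ by a smooth, strictly concave $\tilde v$ with $\tilde v(0)=0$ and $v-\epsilon\le\tilde v\le v$. A truthful, individually rational mechanism for the new types is $\epsilon$-truthful and individually rational for the old ones, and its loss changes by at most $N\epsilon$. The linear loss thus persists for smooth, strictly concave valuations whose curvature is allowed to depend on $N$. The theorem makes no claim about the linear quadratic class with bounded parameters studied in [1].

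### C. Randomized Mechanisms

A randomized mechanism can afford a large loss on rare seeds. We therefore follow a shorter sequence of profiles and argue about a single realization.

**Theorem 3.** Let $N\ge1600$. Every truthful, individually rational uniform-price mechanism for the four-type market has expected loss at least $\frac1{300}\lfloor\sqrt N/40\rfloor$ at some profile.

*Proof.* Take $s=\lfloor\sqrt N/40\rfloor$, so that $1\le s\le N/800$ and $s^2\le N/1600$. Suppose that the expected loss is at most $s/300$ at every profile. Probabilities now refer to both the seed and the profiles. Proposition 4 gives $\mathbb EZ_j\le s/150$. We apply Markov's inequality three times.

First,

$$\mathbb P(g_0<1/4)\le\mathbb P\big(\Delta(\theta_0)\ge s/4\big)\le4/300 .$$

Second, by (7) the sum $\sum_{j=1}^{2m}(1-a_j^-/q_j)_+$ has mean at most

$$200s\cdot\frac{10}N\cdot\frac s{150}\le\frac1{120}.$$

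It therefore exceeds $1/2$ with probability at most $5/300$.

Third, (5), (7) and $a_j^+\le1$ give $\mathbb E[a_j^+/q_j]\le\min\{2,\kappa_j\}$. Therefore

$$\mathbb E\sum_{j=1}^{2m}\frac{a_j^+}{q_j}\le m+3s\Big(1+\ln\frac{100}3\Big)+0.76m\le1.9m .$$

This sum exceeds $1.97m$ with probability at most $1.9/1.97<0.965$.

The three probabilities add up to less than one, so some realization avoids all three events. For this realization $g_0\ge1/4$, and

$$\prod_j\frac{a_j^-}{q_j}\ge1-\sum_j\Big(1-\frac{a_j^-}{q_j}\Big)_+\ge\frac12,$$

$$\prod_j\frac{a_j^+}{q_j}\le\exp\sum_j\Big(\frac{a_j^+}{q_j}-1\Big)\le e^{-0.03m}\le e^{-3}.$$

Chaining (6) with $\epsilon=0$ gives $g_{2m}\prod_ja_j^+\ge g_0\prod_ja_j^-$. It follows that $\frac12e^{-3}\ge\frac18$, which is false. ∎

The three theorems combine as follows.

**Corollary 1.** Fix $K\ge1$ and $\gamma\le1/2$. Consider the smallest loss that truthful, individually rational uniform-price mechanisms can guarantee on all markets satisfying (A1) and (A2). For deterministic mechanisms it is $\Theta(N)$. For randomized mechanisms, in expectation, it is at least $\Omega(\sqrt N)$ and at most $O(\sqrt{N\log N})$.

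## V. Conclusion

Under (A1) and (A2), a coordinator can charge a single price to dynamic agents with arbitrary nonconvex preferences and still make truthful bidding exactly dominant. For a fixed horizon, the expected welfare cost is of order $\sqrt N$, up to a factor $\sqrt{\log N}$. Without randomization, the worst-case cost is a constant fraction of the welfare however large the population.

It remains open to remove the logarithm, to find the optimal dependence on $K$, and to select the price in time polynomial in $K$. Our lower bounds do not address mechanisms that are truthful only in expectation, and our mechanism does not cover agents that sell energy or that learn their types over time.

## References

[1] S. Li, W. Zhang, J. Lian and K. Kalsi. Uniform-price mechanism design for a large population of dynamic agents. arXiv:1507.04374, 2015.

[2] L. M. Ausubel, P. Cramton, M. Pycia, M. Rostek and M. Weretka. Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies*, 2014.

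[3] D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 1976.

[4] E. M. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.

[5] J. Hsu, Z. Huang, A. Roth and Z. S. Wu. Jointly private convex programming. *SODA*, 2016.

[6] S. Barberà and M. O. Jackson. Strategy-proof exchange. *Econometrica*, 1995.

[7] M.-F. Balcan, A. Blum, J. D. Hartline and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 2008.

[8] E. Segal-Halevi, A. Hassidim and Y. Aumann. MUDA: A truthful multi-unit double-auction mechanism. arXiv:1712.06848.

[9] E. Segal-Halevi, A. Hassidim and Y. Aumann. Double auctions in markets for multiple kinds of goods. arXiv:1604.06210.

[10] N. R. Devanur and T. P. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. *ACM EC*, 2009.

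[11] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. *SODA*, 2003.

[12] B. Q. Ha and J. D. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. *ACM Transactions on Economics and Computation*, 2013.

[13] J. Chen and Z. Peng. Uniform-price mechanism design for AMMs with optimal volume guarantees. arXiv:2612.39522, 2026.

[14] Z. Peng. Uniform-price mechanism design for automated market makers. arXiv:2610.23547, 2026.

[15] J. Hsu, J. Morgenstern, R. Rogers, A. Roth and R. Vohra. Do prices coordinate markets? *STOC*, 2016.

[16] J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

[17] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

[18] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

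[19] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 2024.

[20] T. Bell. The Park–Pham theorem with optimal convergence rate. arXiv:2210.03691, 2023.

[21] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 1987.
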